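# Marginal structural models with rough confounders: minimax rates without smoothness of the treatment intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time marginal structural model turns an observational study into a randomized trial by weighting with a likelihood ratio. This ratio involves the unknown treatment intensity, for which one usually assumes a regression model or smoothness. We show that fluctuation of the confounder can replace these assumptions.

We consider a treatment that is started once, without drop-out. Its intensity is any measurable function of time and the current health state, bounded away from zero and infinity. The health process lives on the $d$-dimensional torus, has marginal densities bounded above and below, and satisfies a local nondeterminism condition with index $H$. Its law is otherwise unknown. The outcome is bounded and may depend on the whole history, but a short delay of treatment must have a proportionally small effect.

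We construct weights that estimate the mean outcome in a trial with a bounded density of starting times. From $n$ patients, the root mean squared error is $O(n^{-1/2}+n^{-1/(1+Hd)+\varepsilon}+\sqrt\tau)$ for any $\varepsilon>0$, where $\tau\ge0$ is the time between health measurements. For fractional Brownian motion we prove the matching lower bound, with $\varepsilon=0$.

## 1. Introduction

A doctor follows a blood value and decides when a patient should start treatment. The value predicts both the decision and the patient's survival. From the records of such patients, we want to learn what would have happened if the starting time had been drawn at random.

Marginal structural models [15] answer this question by weighting. Røysland [18] identified the continuous-time weight as the likelihood ratio between a randomized trial measure and the observational measure. He proved that weighted additive hazard regression is consistent when this ratio is known, and singled out its estimation as the main remaining problem.

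The available solutions restrict the form of the treatment intensity. Ryalen, Stensrud and Røysland [19] obtain consistency when it follows an additive hazard model. Rytgaard, Gerds and van der Laan [21] obtain efficient estimators for decisions made at random visits, when the nuisance functions have bounded sectional variation. Identification has been developed further in [20, 22].

There is a good reason for such restrictions. With one treatment decision and one continuous confounder, Robins and Ritov [16] showed that no estimator is uniformly consistent if the unknown propensity and outcome regression are merely measurable. The minimax rates under smoothness deteriorate accordingly as the smoothness tends to zero [14, 17]. One might expect a continuum of decisions to make matters worse.

We will show that it can make them better. A patient whose health fluctuates passes through many states in a short time, so the fine structure of the treatment intensity averages out along the path. We assume that:

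- the intensity depends only on time and the current health state, and satisfies a positivity condition;
- the health process is $d$-dimensional and rough with index $H$, in the sense of Section 2;
- delaying treatment by $\delta$ changes the prognosis by $O(\delta)$.

Neither the health process nor the outcome needs to be Markov. If health is measured at intervals of length $\tau$, Theorem 1 gives the error bound

$$
n^{-1/2}+n^{-1/(1+Hd)+\varepsilon}+\sqrt\tau .
$$

Theorem 2 shows that, apart from $\varepsilon$, each term is necessary for fractional Brownian motion. Under continuous observation, the parametric rate is thus attained when $Hd<1$ and is unattainable when $Hd>1$. A single Brownian marker falls in the first case. With $K$ equally spaced measurements, the Robins–Ritov obstruction remains, but its size is exactly of order $K^{-1/2}$.

Averaging along irregular paths is a classical subject [1, 6] and underlies regularization by noise [2, 3, 7]. Mou [11] uses ellipticity for a related statistical purpose, policy evaluation for Markov diffusions with smooth coefficients. Averaging alone does not solve our problem, because the likelihood ratio contains the reciprocal of the intensity at a single point of the path. The main construction here replaces this reciprocal by a series of delayed path integrals, with longer delays for finer components of the intensity. We borrow truncated multilinear bias correction from [14], and the use of separate samples for separate factors from [12].

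## 2. Rough health processes

### 2.1. The untreated course

The follow-up period is $[0,1]$. A filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge-1},P)$ describes the patient in the absence of treatment. The filtration may contain information that is never recorded.

The recorded health process $L$ is progressively measurable, with values in $\mathbb T^d\cup\{\partial\}$. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is used to avoid boundary and tail effects. The state $\partial$ is absorbing. It is entered at death, and $L_t=\partial$ for all $t>1$. Functions on $\mathbb T^d$ are given the value zero at $\partial$ unless we say otherwise.

### 2.2. Roughness

Fix $H>0$ and put $\kappa=Hd$. A bounded measurable function on $\mathbb T^d$ is called *$\delta$-oscillating* if its Fourier coefficients vanish at all $k\in\mathbb Z^d$ with $|k|_\infty\le\delta^{-H}$.

**Definition 1.** Let $\tau\ge0$. The process $L$ is *$(H,\tau)$-rough*, with constant $C_1$, if

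$$
\bigl|E[\varphi(L_t)\mid\mathcal F_{t-\delta}]\bigr|\le C_1\delta\|\varphi\|_\infty
\tag{2.1}
$$

for all $t\in[0,1]$, all $\delta\in(0,1]$ with $\delta\ge2\tau$, and all $\delta$-oscillating $\varphi$.

In words, details of the state finer than $\delta^H$ cannot be predicted a time $\delta$ ahead.

### 2.3. Examples

Suppose that the law of $L_t$ given $\mathcal F_{t-\delta}$ is within $O(\delta)$, in total variation, of either the point mass at $\partial$ or a wrapped normal law with covariance at least $c\delta^{2H_0}I$. Then (2.1) holds for every $H>H_0$, because

$$
\sum_{|k|_\infty>\delta^{-H}}\exp(-2\pi^2c\,\delta^{2H_0}|k|^2)=O(\delta).
$$

This covers the following cases, with all processes started at time $-1$.

1. *Fractional Brownian motion* with Hurst index $H_0$. The moving average representation [10] gives a normal conditional law with covariance $c\delta^{2H_0}I$.

2. *Brownian motion with an adapted drift* $b$ satisfying $E[|b_u-b_s|^2\mid\mathcal F_s]\le C(u-s)$ for $u\ge s$. Here $H_0=1/2$. Freezing the drift at time $t-\delta$, in the spirit of [5], costs $O(\delta^2)$ in relative entropy by Girsanov's theorem. By Pinsker's inequality it costs $O(\delta)$ in total variation. The drift may depend on the entire history.

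3. *Either process with death*, at any bounded $\mathcal F_t$-intensity. For a patient who is alive at $t-\delta$, this changes the conditional law by $O(\delta)$.

4. *Either process $X$ recorded at visits*, so that $L_t=X_{\tau\lfloor t/\tau\rfloor}$. For $\delta\ge2\tau$, the last visit takes place at least $\delta/2$ after $t-\delta$.

### 2.4. Averaging along a path

We write $\|\cdot\|_2$ for the $L^2$-norm on the relevant space. The next lemma is an elementary relative of the estimates in [3, 7].

**Lemma 1.** *Let $L$ be $(H,\tau)$-rough, and let $\delta\in(0,1]$ with $\delta\ge2\tau$. Suppose that $\varphi(t,x)$ is bounded, measurable and $\delta$-oscillating in $x$. Let $U$ be a measurable process such that $U_t$ is $\mathcal F_{t-\delta}$-measurable. Then, for deterministic $a\in L^2[0,3]$,*

$$
\Bigl\|\int_0^3a(t)U_t\varphi(t,L_t)\,dt\Bigr\|_2
\le \sqrt{(2+3C_1)\delta}\;\|a\|_2\,\|\varphi\|_\infty\sup_t\|U_t\|_2 .
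$$

**Proof.** Normalize the last two factors to one. The quantity $|E[U_s\varphi(s,L_s)U_t\varphi(t,L_t)]|$ is always at most $1$. If $s\le t-\delta$, conditioning on $\mathcal F_{t-\delta}$ bounds it by $C_1\delta$. The second moment of the integral is therefore at most $2\delta\|a\|_2^2+C_1\delta\|a\|_1^2$, and $\|a\|_1^2\le3\|a\|_2^2$. ∎

## 3. Models of the study and the trial

### 3.1. The treatment process

Treatment starts at a time $T_A$ with intensity $\lambda_t=\lambda(t,L_t)$. More precisely, put $\Lambda_t=\int_0^t\lambda_s\,ds$. Then $T_A$ is the time at which $\Lambda$ reaches a unit exponential variable that is independent of the untreated course.

We set $\lambda(t,\partial)=1$. A patient who dies or completes follow-up untreated thus receives a fictitious starting time, which the analyst generates by adding a unit exponential variable. It has no effect on the outcome, and it lets us handle treated and untreated patients by one formula.

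### 3.2. The outcome

We observe $T_A$, the path of $L$ on $[0,T_A]$, and an outcome $Y$ with $|Y|\le1$. Let $Z_s$ be the expected outcome, given $\mathcal F_s$, if treatment starts at $s$. We take $Z$ to be progressively measurable with $|Z|\le1$. The absence of unmeasured confounding means that this same prognosis applies in the observational study:

$$
E[G_{T_A}Y;\,T_A\le3]=E\int_0^3G_sZ_s\lambda_se^{-\Lambda_s}\,ds
\tag{3.1}
$$

for every bounded progressive process $G$. Everything that happens after the start, including effects of treatment on later health, is summarized by $Z$.

### 3.3. Randomized trials

A trial is specified by the density $g$ of its starting time. This is a known non-negative process, progressive for the history of $L$, which vanishes outside $[0,2]$ and has integral one. Mass on $(1,2]$ means that treatment is never given.

For example, a bounded trial intensity $\tilde\lambda$ corresponds to $g_s=\tilde\lambda_s\exp(-\int_0^s\tilde\lambda_u\,du)$ on $[0,1]$ and $g_s=\exp(-\int_0^1\tilde\lambda_u\,du)$ on $(1,2]$. Pure randomization corresponds to a deterministic $g$.

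The mean outcome in the trial is

$$
\theta=E\int_0^2g_sZ_s\,ds .
$$

By (3.1), this is the mean of $Y$ weighted by $g_se^{\Lambda_s}/\lambda_s$ at $s=T_A$. This weight is the likelihood ratio of [18] in the present setting.

### 3.4. Assumptions

Fix constants $C_0\ge1$ and $C_1$.

**(A1) Positivity.** The function $\lambda$ is measurable with values in $[C_0^{-1},C_0]$, and $g\le C_0$. For $t\in[0,1]$, the law of $L_t$ restricted to $\mathbb T^d$ has a density with values in $[C_0^{-1},C_0]$.

**(A2) Bounded effect of delay.** There is a progressive process $z$ with $|z|\le C_0$ such that $Z_t-\int_0^tz_u\,du$ is a martingale on $[0,3]$.

**(A3) Roughness.** The process $L$ is $(H,\tau)$-rough with constant $C_1$.

The process $z$ is the effect of postponing treatment, per unit of time. Structural nested models [9] parametrize local effects of this kind, whereas we only bound them.

## 4. Construction of the weights

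### 4.1. Postponing unmet demand

Ignore the factor $e^{\Lambda}$ for a moment, and let $b$ be a large constant. The trial demands starts at rate $g_t$. If observed starts are given the weight $g_t/b$, they supply the fraction $\lambda_t/b$ of this demand. We postpone the remaining fraction $1-\lambda_t/b$ slightly and try again, much as in simulation by thinning [8].

Without the delays, this procedure would reproduce the geometric series for $g/\lambda$. With them, each occurrence of $\lambda$ is integrated along the path before it is multiplied by the next. We can then estimate each occurrence from its own subsample, without estimating $\lambda$ at any point.

### 4.2. Scales and kernels

Fix an integer $M\ge2$, and let $n$ be the number of independent patients. Define

$$
\rho=\max\bigl\{n^{-1/((M+2)(1+\kappa))},\,(2\tau)^{1/(2M)}\bigr\},
\qquad \eta=\rho^M,\qquad J=\lceil(\log\rho)^2\rceil,
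$$

and

$$
\delta_\ell=\eta\rho^{\ell}\quad(1\le\ell\le M),\qquad
\Delta_\ell=\eta\rho^{-\ell}\quad(0\le\ell<M).
$$

The $\delta_\ell$ determine spatial resolutions and the $\Delta_\ell$ are delays. Note that $2\tau\le\eta^2\le\delta_\ell\le\eta\le\Delta_{\ell'}\le\rho$ when $\rho\le1$.

In Sections 4 and 5, constants $C$ depend only on $d,H,C_0,C_1$ and $M$. We assume that $\rho\le\rho_0$, where $\rho_0>0$ is a small constant of the same kind. If $\rho>\rho_0$, we use the estimator zero, whose error is at most $1\le C\eta$.

Put $c_0=e^{-C_0}/C_0$ and $b=2C_0^2/c_0$. Choose an integer $q$ such that

$$
r:=(1+2/q)^d(1-b^{-2})<1 .
$$

Let $F_m$ be the Fejér kernel with Fourier coefficients $(1-|k|/m)_+$. Let $K_\ell$ be the $d$-fold tensor product of the de la Vallée Poussin kernel

$$
q^{-1}\bigl((q+1)F_{(q+1)m}-F_m\bigr),\qquad m=\lceil\delta_\ell^{-H}\rceil,
$$

and let $\Pi_\ell$ denote convolution with $K_\ell$ in the space variable. The kernel $K_\ell$ is even, and

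$$
\|K_\ell\|_1\le(1+2/q)^d,\qquad \|K_\ell\|_2^2\le C\delta_\ell^{-\kappa}.
\tag{4.1}
$$

Its Fourier coefficients equal one for $|k|_\infty\le\delta_\ell^{-H}$. Hence $\varphi-\Pi_\ell\varphi$ and $(\Pi_{\ell+1}-\Pi_\ell)\varphi$ are $\delta_\ell$-oscillating for every bounded $\varphi$.

### 4.3. Noisy copies of the intensity

**Lemma 2.** *Assume (A1) and (A3), and let $N\delta_1^{1+\kappa}\ge1$. From $2N$ patients one can construct a random measure $\mu$ of bounded mass on $[0,1]\times\mathbb T^d$ with the following properties.*

*(i) Its mean has a density $\lambda^*$ with $b^{-1}\le\lambda^*\le b$ and $\|\lambda^*-\lambda\|_1\le C\eta$.*

*(ii) For every bounded measurable $\zeta$, we have $\operatorname{Var}\int\zeta\,d\mu\le CN^{-1}\|\zeta\|_2^2$.*

**Proof.** Let $p(t,x)\,dx=P(L_t\in dx,\,T_A>t)$, so that $c_0\le p\le C_0$. From the first $N$ patients form

$$
\hat p(t,x)=\frac1N\sum_i I(T_A^i>t,\ L^i_t\ne\partial)\,K_1(x-L_t^i),
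$$

and let $\check p$ be $\hat p$ clipped to $[c_0/2,2C_0]$. For each of the other $N$ patients who actually starts treatment, put mass $1/(N\check p(t,x))$ at the point $(t,x)=(T_A,L_{T_A})$. This defines $\mu$.

Such points have density $\lambda p$. Thus $\lambda^*=\lambda p\,E[1/\check p]$, which lies in $[b^{-1},b]$. Taylor's formula and the clipping give

$$
\bigl|1/\check p-1/p+(\hat p-p)/p^2\bigr|\le C(\hat p-p)^2 .
$$

We have $E\hat p=\Pi_1p$ and $\operatorname{Var}\hat p\le C\delta_1^{-\kappa}/N\le C\eta$. Since $\Pi_1p-p$ is bounded, it follows that $|\lambda^*-\lambda|\le C|\Pi_1p-p|+C\eta$.

For $|\varphi|\le1$,

$$
\int\varphi\,(p-\Pi_1p)(t,\cdot)\,dx=E\bigl[(\varphi-\Pi_1\varphi)(L_t)e^{-\Lambda_t}\bigr].
$$

Replace $\Lambda_t$ by $\Lambda_{(t-\delta_1)_+}$ and apply (2.1). The right side is then seen to be $O(\delta_1)$, uniformly in $\varphi$. This proves (i).

Given the first $N$ patients, $\int\zeta\,d\mu$ has variance at most $C\|\zeta\|_2^2/N$ and mean $\iint\zeta\lambda p/\check p$. Replacing patient $i$ of this group by an independent copy changes that mean by at most

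$$
\frac CN\int_0^1\bigl(|K_1|*|\zeta(t,\cdot)|\bigr)(L_t^i)\,dt,
$$

plus the same expression for the copy. By (A1) and Young's inequality, its second moment is at most $C\|\zeta\|_2^2/N^2$. The Efron–Stein inequality [4] now gives (ii). ∎

Put $n_j=\lfloor n/(20j^2)\rfloor$. From disjoint groups of patients, construct measures $\mu_j$ and $\mu_j'$ with $N=n_j$ for $1\le j\le J$, and one further measure $\mu_0'$ with $N=n_1$. These *training groups* contain fewer than $n/2$ patients in total. Since $n\delta_1^{1+\kappa}\ge\rho^{-1}$, a small $\rho_0$ ensures that

$$
n_J\,\delta_1^{1+\kappa}\ge1,
\tag{4.2}
$$

so Lemma 2 applies to all these measures. We write $\lambda_j^*$ for the mean density of $\mu_j$.

### 4.4. The weight of a new patient

Consider a new patient with path $L$. For each of the measures $\mu$ above, define a signed measure on $[0,3]$ by

$$
\mu^{[\ell]}(dt)=I(L_t\ne\partial)\int_{\mathbb T^d}K_\ell(L_t-x)\,\mu(dt,dx)+I(L_t=\partial)\,dt .
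$$

The unmet fraction of the demand is split into $M$ components:

$$
\hat e_{j,0}(dt)=dt-b^{-1}\mu_j^{[1]}(dt),\qquad
\hat e_{j,\ell}=b^{-1}\bigl(\mu_j^{[\ell]}-\mu_j^{[\ell+1]}\bigr)\quad(1\le\ell<M).
$$

Component $\ell$ will be delayed according to the probability density $a_\ell=\Delta_\ell^{-1}I_{[\Delta_\ell,2\Delta_\ell]}$.

A *word* is a sequence $w=(\ell_1,\dots,\ell_j)$ of letters from $\{0,\dots,M-1\}$. Its length is $\#w=j$ and its degree is $|w|=\ell_1+\dots+\ell_j$. For words of length at most $J$, define recursively

$$
\hat U_\varnothing(s)=g_{s-\eta},\qquad
\hat U_{w\ell}(s)=\int a_\ell(s-t)\,\hat U_w(t)\,\hat e_{\#w+1,\ell}(dt).
\tag{4.3}
$$

Let $\mathcal W$ be the set of words with $\#w\le J$ and $|w|<M$.

To estimate the factor $e^{\Lambda_s}$, put

$$
\hat\Lambda_i(s)=\mu_i'^{[1]}([0,s]),\qquad
\hat V(s)=\sum_{k=0}^J\frac1{k!}\prod_{i=1}^k\hat\Lambda_i(s),
$$

and

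$$
\hat\Phi_0=1,\qquad
\hat\Phi_m(s)=\bigl(\mu_0'^{[m+1]}-\mu_0'^{[m]}\bigr)([0,s])\quad(1\le m<M).
$$

The weight process is

$$
\hat R(s)=\frac{\hat V(s)}{b}
\sum_{\substack{w\in\mathcal W,\ m\ge0\\ m+|w|<M}}\hat\Phi_m(s)\,\hat U_w(s),
\qquad 0\le s\le3,
\tag{4.4}
$$

and $\hat R(s)=0$ for $s>3$. It depends only on the training data and on the path up to $s$. Finally, $\hat\theta$ is the average of $\hat R(T_A)Y$ over the patients outside the training groups.

## 5. The weighted estimator

**Theorem 1.** *Let $\varepsilon>0$ and choose $M\ge\max(2,2/\varepsilon)$. There is a constant $C$, depending only on $d,H,C_0,C_1$ and $M$, such that every model satisfying (A1)–(A3) has*

$$
\bigl(E(\hat\theta-\theta)^2\bigr)^{1/2}
\le C\bigl(n^{-1/2}+n^{-1/(1+Hd)+\varepsilon}+\sqrt\tau\bigr).
$$

*In particular, if $Hd<1$ and $\tau\le1/n$, a suitable fixed $M$ gives the uniform bound $Cn^{-1/2}$.*

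**Proof.** By the definition of $\eta$, it suffices to show that the bias is $O(\eta)$ and that the standard deviation is $O(n^{-1/2}+\eta)$.

For $\hat U_w,\hat V,\hat\Phi_m$ and $\hat R$, removing the hat denotes expectation over the training data, with the new patient held fixed. The mean of $\hat e_{j,\ell}$ is written $e_{j,\ell}(t)\,dt$. Each product in (4.3) and (4.4) uses each independent measure at most once. Both formulas therefore remain valid without hats.

*Step 1. The size of the mean terms.* Lemma 2(i) and (4.1) give $|e_{j,0}|\le r$. For $\ell\ge1$, the process $e_{j,\ell}$ is a bounded $\delta_\ell$-oscillating function of $L_t$. Moreover, $U_w(t)$ is $\mathcal F_{t-\eta}$-measurable, and

$$
\sqrt{\delta_\ell}\,\|a_\ell\|_2=\rho^\ell .
$$

A word of degree less than $2M$ has fewer than $2M$ non-zero letters. For such words, the recursion and Lemma 1 give

$$
|U_w(t)|\le Cr^{\#w},\qquad \|U_w(t)\|_2\le Cr^{\#w}\rho^{|w|}.
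\tag{5.1}
$$

There are at most $(j+1)^{2M}$ such words of length $j$, so the sum of $r^{\#w}$ over them is bounded. Their total delay is at most $(2J+1)\eta+4M\rho$.

We take $\rho_0$ so small that this delay is at most one and $(J+1)^{2M}r^J\le\eta$. In particular, no demand is postponed beyond time $3$.

*Step 2. The exponential factor.* Put $W=b^{-1}\sum_{w\in\mathcal W}U_w$, which is bounded. We claim that

$$
\sup_s E\bigl|e^{-\Lambda_s}R(s)-W(s)\bigr|\le C\eta .
\tag{5.2}
$$

In this step, $\approx$ denotes equality up to $C\eta$ in $L^1(P)$, uniformly in $s$. Let $\Lambda^{[\ell]}_s=\int_0^s(\Pi_\ell\lambda)(t,L_t)\,dt$, where the integrand is one when $L_t=\partial$.

By Lemma 2(i) and (A1), the training mean of each $\hat\Lambda_i$ is bounded and $\approx\Lambda^{[1]}$. The remainder of the exponential series is at most $C^{J+1}/(J+1)!=O(\eta)$. Thus $V$ is bounded and $V\approx e^{\Lambda^{[1]}}$.

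Lemma 1 gives

$$
\|\Lambda_s-\Lambda_s^{[M]}\|_2\le C\sqrt{\delta_M}=C\eta,\qquad
\|\Lambda_s-\Lambda_s^{[1]}\|_2^2\le C\delta_1\le C\eta .
$$

Consequently,

$$
\sum_{m<M}\Phi_m\approx1+\Lambda^{[M]}-\Lambda^{[1]}\approx1+\Lambda-\Lambda^{[1]}\approx e^{\Lambda-\Lambda^{[1]}} .
$$

For $m\ge1$, Lemma 1 also gives $\|\Phi_m(s)\|_2\le C\sqrt{\delta_m}\le C\rho^m$. By (5.1) and the Cauchy–Schwarz inequality, the pairs with $m<M$, $w\in\mathcal W$ and $m+|w|\ge M$ can be added to the mean of (4.4) at a cost of $O(\eta)$ in $L^1(P)$. Hence $R\approx VW\sum_m\Phi_m$. All three factors are bounded, and (5.2) follows.

Write $\langle u\rangle=E\int_0^3Z_tu_t\,dt$. From (3.1) and (5.2),

$$
E\hat\theta=\langle\lambda W\rangle+O(\eta).
\tag{5.3}
$$

*Step 3. The postponed demand telescopes.* Fix $w\in\mathcal W$ of length $j<J$. By the definition of the components,

$$
\lambda_t/b=1-\sum_{\ell<M}e_{j+1,\ell}(t)+f(t,L_t),
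$$

where

$$
bf=(\lambda-\Pi_M\lambda)+\Pi_M(\lambda-\lambda^*_{j+1})\ \text{ on }\mathbb T^d,
\qquad f(t,\partial)=0 .
$$

We will prove that

$$
|\langle fU_w\rangle|\le C\eta r^j,\qquad
\bigl|\langle U_{w\ell}\rangle-\langle e_{j+1,\ell}U_w\rangle\bigr|\le C\eta r^j .
\tag{5.4}
$$

The second part of $f$ is handled by Lemma 2(i), (A1) and the first bound in (5.1). For the first part, note that (A2) gives, for bounded progressive $u$,

$$
\langle u\rangle=E\Bigl[Z_3\int_0^3u_t\,dt\Bigr]-\int_0^3E\Bigl[z_v\int_0^vu_t\,dt\Bigr]dv .
$$

Apply Lemma 1 with $\delta=\delta_M=\eta^2$ to the inner integrals. This proves the first inequality in (5.4).

For the second, let $u=e_{j+1,\ell}U_w$ and $\bar a_\ell(x)=\int_x^\infty a_\ell$. Since $E[Z_s-Z_t\mid\mathcal F_t]=E[\int_t^sz_v\,dv\mid\mathcal F_t]$, Fubini's theorem gives

$$
\langle U_{w\ell}\rangle-\langle u\rangle
=\int_0^3E\Bigl[z_v\int_0^v\bar a_\ell(v-t)\,u_t\,dt\Bigr]dv .
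$$

On $[0,\infty)$ we have $0\le\bar a_\ell\le I_{[0,2\Delta_\ell]}$. For $\ell=0$, the inner integral is thus at most $C\eta r^j$ in absolute value. For $\ell\ge1$, Lemma 1 bounds its $L^2$-norm by $C\sqrt{\delta_\ell\Delta_\ell}\,r^j=C\eta r^j$. This proves (5.4).

Let $\mathcal W^\circ$ consist of the words in $\mathcal W$ of length less than $J$. Words of length $J$ contribute $O(\eta)$ to $\langle\lambda W\rangle$ by Step 1. Therefore

$$
\langle\lambda W\rangle
=\sum_{w\in\mathcal W^\circ}\Bigl(\langle U_w\rangle-\sum_{\ell<M}\langle U_{w\ell}\rangle\Bigr)+O(\eta).
$$

Every non-empty word of $\mathcal W^\circ$ cancels in this sum. What remains is $\langle U_\varnothing\rangle$, minus terms whose words have length $J$ or degree in $[M,2M)$. By (5.1), these terms total $O(\eta)$. Finally, (A2) gives

$$
\langle U_\varnothing\rangle=E\int g_tZ_{t+\eta}\,dt=\theta+O(\eta).
$$

Together with (5.3), this shows that the bias is $O(\eta)$.

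*Step 4. Second moments of the weights.* Fix the new patient, and let $\|\cdot\|_*$ be the $L^2$-norm over the training data. Put $\sigma=\max\{1,\rho^{(1-\kappa)/2}\}$.

For any of our measures $\mu$ and any bounded deterministic $h$, Lemma 2(ii) and (4.1) give

$$
\operatorname{Var}\int h\,d\mu^{[\ell]}\le Cn_J^{-1}\delta_\ell^{-\kappa}\|h\|_2^2 .
\tag{5.5}
$$

By (4.2), the scales satisfy

$$
\frac{\delta_{\ell+1}^{-\kappa}}{n_J\Delta_\ell}\le\rho^{1+\ell(1-\kappa)}\le\rho\,\sigma^{2\ell},
\qquad0\le\ell<M .
\tag{5.6}
$$

In (4.3), the function $\hat U_w$ is independent of $\hat e_{\#w+1,\ell}$. Splitting the latter into its mean and its centred part, we obtain

$$
\sup_s\|\hat U_{w\ell}(s)\|_*
\le\bigl(\sup|e_{\#w+1,\ell}|+C\sqrt\rho\,\sigma^\ell\bigr)\sup_t\|\hat U_w(t)\|_* .
$$

For $\ell=0$, the factor in parentheses is at most $r_1=(1+r)/2$ if $\rho_0$ is small. For $\ell\ge1$, it is at most $C\sigma^\ell$. Using (5.5) and (5.6) for the other factors as well, we get, for $w\in\mathcal W$,

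$$
\|\hat U_w(s)\|_*\le Cr_1^{\#w}\sigma^{|w|},\qquad
\|\hat\Phi_m(s)\|_*\le C\sigma^m,\qquad
\|\hat\Lambda_i(s)\|_*\le C .
\tag{5.7}
$$

Now fix one product

$$
G=\hat U_w\,\hat\Phi_m\,\hat\Lambda_1\cdots\hat\Lambda_k,
\qquad w=(\ell_1,\dots,\ell_j),\quad m+|w|<M .
$$

Its factors are independent given the new patient, so $\|G(s)\|_*\le C^{k+1}r_1^j\sigma^M$. Let $\hat\theta_G$ be the average of $G(T_A)Y$ over the patients outside the training groups. Then

$$
E\operatorname{Var}(\hat\theta_G\mid\text{training data})\le C^{k+1}r_1^{2j}\sigma^{2M}/n .
\tag{5.8}
$$

*Step 5. Variation due to the training data.* Let $E_L$ denote expectation over the untreated course of the new patient. The conditional mean of $\hat\theta_G$ is

$$
\Theta=E_L\int_0^3G(s)Z_s\lambda_se^{-\Lambda_s}\,ds .
$$

Reveal the measures in the order $\mu_1,\dots,\mu_j,\mu_0',\mu_1',\dots,\mu_k'$. The variance of $\Theta$ is the sum of the variances of the resulting martingale increments. At each stage, the measures not yet revealed are replaced by their means.

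When $\mu_i$ is revealed, the conditional mean of $\Theta$ has the form

$$
E_L\int D(t)\,\hat e_{i,\ell_i}(dt),\qquad D(t)=\hat U_{(\ell_1,\dots,\ell_{i-1})}(t)\,B(t).
$$

Here $B$ does not depend on the training data. It is an iterated integral of the later mean factors against the probability densities $a_\ell$, so $|B|\le C^{k+1}r^{j-i}$.

When some $\mu_i'$ is revealed, the same form holds with $\hat e_{i,\ell_i}$ replaced by the measure defining $\hat\Phi_m$ or $\hat\Lambda_i$. (If $m=0$, revealing $\mu_0'$ changes nothing.) In this case $D(t)$ is an integral over $s\in[t,3]$ of the factors already revealed, times a function bounded by $C^{k+1}$.

In all cases $D$ is independent of the measure $\mu$ being revealed, and (5.7) gives

$$
\|D(t)\|_*\le C^{k+1}r_1^j\sigma^M .
$$

Up to bounded coefficients, the increment is a sum of at most two centred integrals $\int\zeta\,d(\mu-E\mu)$, where

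$$
\zeta(t,x)=E_L\bigl[I(L_t\ne\partial)\,D(t)K_\ell(L_t-x)\bigr].
$$

The large $L^2$-norm of $K_\ell$ does not enter here. Indeed, by (A1) and Young's inequality,

$$
\|\zeta(t,\cdot)\|_2=\sup_{\|\chi\|_2\le1}E_L\bigl[D(t)\,(\Pi_\ell\chi)(L_t)\bigr]\le C\bigl(E_LD(t)^2\bigr)^{1/2}.
$$

Apply Lemma 2(ii) conditionally on the earlier measures, and use $1/n_i\le40i^2/n$. Summing over the increments gives

$$
\operatorname{Var}\Theta\le C^{k+1}(1+j+k)^3\,r_1^{2j}\sigma^{2M}/n .
\tag{5.9}
$$

The estimator $\hat\theta$ is the sum of the $\hat\theta_G/(b\,k!)$. Add the standard deviations given by (5.8) and (5.9). The series converges because of the factors $1/k!$ and $r_1^j$, and we obtain

$$
\operatorname{Var}\hat\theta\le C\sigma^{2M}/n=C\max\{1,\eta^{1-\kappa}\}/n\le C\max\{n^{-1},\eta^2\}.
$$

The last step uses $n\eta^{1+\kappa}\ge1$. ∎

The theorem does not require a model for the marginal hazard. If the additive model of [18] holds, its cumulative coefficients can be recovered as well.

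**Corollary 1.** *Let $T_D$ be the time of death. Suppose that its marginal hazard, when treatment is assigned to start at $s$, is $\beta^0_u+\beta^1_uI(s<u)$. Fix $0<t_0<t\le1$. Assume (A1)–(A3) for the outcomes $I(T_D>t_0)$ and $I(T_D>t)$ and the trials $g^0=I_{(1,2]}$ and $g^1=t_0^{-1}I_{[0,t_0]}$. Assume also that survival to $t$ has probability at least $C_0^{-1}$ in both trials. Then $\int_{t_0}^t\beta^0_u\,du$ and $\int_{t_0}^t\beta^1_u\,du$ can be estimated at the rate of Theorem 1.*

**Proof.** Let $S^a$ be the survival function in the trial $g^a$, for $a=0,1$. Then

$$
\int_{t_0}^t(\beta_u^0+a\beta_u^1)\,du=\log S^a(t_0)-\log S^a(t).
$$

Estimate the four probabilities by Theorem 1 and clip the estimates to $[C_0^{-1},1]$, where the logarithm is Lipschitz. ∎

## 6. Optimality

Let $X$ be a standard $d$-dimensional fractional Brownian motion modulo $\mathbb Z^d$, with Hurst index $H\in(0,1)$, started at time $-1$ from an independent uniform point. For $t\in[0,1]$, put $L_t=X_t$ if $\tau=0$ and $L_t=X_{\tau\lfloor t/\tau\rfloor}$ otherwise.

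Fix a trial with a bounded deterministic density $g$ that leaves a positive fraction of the patients untreated. Let $\mathcal R(n,\tau)$ be the minimax root mean squared error for $\theta$, over all measurable $\lambda$ with values in $[1/2,2]$ and all outcomes satisfying (A2) with $|z|\le2$. The law of $L$ is now known to the statistician.

**Theorem 2.** *There is a constant $c>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that for all $n\ge1$ and $0\le\tau\le1/4$,*

$$
c\bigl(n^{-1/2}+n^{-1/(1+Hd)}+\sqrt\tau\bigr)
\le\mathcal R(n,\tau)\le
C_\varepsilon\bigl(n^{-1/2}+n^{-1/(1+Hd)+\varepsilon}+\sqrt\tau\bigr).
$$

*The constants may depend on $d$, $H$ and $g$.*

We compare two mixtures over random signs, as in [16, 17]. Here one patient visits many of the perturbed cells, so the likelihood does not factor over cells. We will use the following inequality of Rio [13]: if $d_1,d_2,\dots$ are martingale differences and $k\ge2$, then

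$$
\Bigl\|\sum_id_i\Bigr\|_k^2\le(k-1)\sum_i\|d_i\|_k^2 .
\tag{6.1}
$$

**Proof.** The upper bound follows from Theorem 1 and Section 2.3, with a roughness index slightly larger than $H$. The lower bound $cn^{-1/2}$ is the usual two-point bound for a binary outcome with $\lambda\equiv1$ and constant $Z=\pm n^{-1/2}/4$. It remains to prove the bound $c\sqrt\tau$, and the bound $cn^{-1/(1+\kappa)}$ when $\kappa=Hd>1$.

*Step 1. Two families of models.* Take $\delta\le1/4$, a multiple of $\tau$ if $\tau>0$, and take $h>0$ with $1/h$ an integer. We will use two choices:

- (a) $\delta=\tau>0$, with $h$ arbitrarily small;
- (b) $h=1/\lceil\delta^{-H}\rceil$, when $\kappa>1$.

Put $N=\lfloor1/(2\delta)\rfloor$, so that $1/4\le N\delta\le1/2$. Partition $[0,N\delta)\times\mathbb T^d$ into cells $\gamma$ of duration $\delta$ and spatial side $h$. Let $o_\gamma$ be the time that $(t,L_t)$ spends in $\gamma$, and let $\gamma_i$ be the cell containing $(i\delta,L_{i\delta})$, for $0\le i<N$.

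Attach independent symmetric signs $\xi_\gamma$ to the cells. Let $\lambda_\xi=1+\xi_\gamma/2$ on $\gamma$, and $\lambda_\xi=1$ outside the cells. Define

$$
\Psi_\xi=\sqrt\delta\sum_{i<N}\xi_{\gamma_i},\qquad
\alpha=-\frac{E_\xi\bigl[e^{-\sum_\gamma\xi_\gamma o_\gamma/2}\sin\Psi_\xi\bigr]}{E_\xi\bigl[e^{-\sum_\gamma\xi_\gamma o_\gamma/2}\bigr]} .
$$

The variable $\alpha$ depends on the path but not on $\xi$, and $|\alpha|\le1$. With $u(s)=\min\{1,(2s-1)_+\}$, set

$$
Z_s^\pm=\pm\tfrac14u(s)(\sin\Psi_\xi+\alpha).
$$

These processes are adapted and satisfy (A2) with $|z|\le1$. Given $T_A$ and the untreated course, let $Y\in\{-1,1\}$ have mean $Z^\pm_{T_A}$.

*Step 2. The parameters are separated.* Under the exponential tilt in the definition of $\alpha$, the signs are independent with means $-\tanh(o_\gamma/2)$. Hence

$$
\alpha=-\operatorname{Im}\prod_{i<N}\bigl(\cos\sqrt\delta-\mathrm i\sin\sqrt\delta\,\tanh(o_{\gamma_i}/2)\bigr).
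$$

The modulus of the product is at least $(1-\delta/2)^N\ge3/4$. Minus its argument is

$$
\sum_{i<N}\arctan\bigl(\tan\sqrt\delta\,\tanh(o_{\gamma_i}/2)\bigr),
$$

which lies between $c\sqrt\delta\sum_io_{\gamma_i}$ and $1$. Thus $\alpha\ge c\sqrt\delta\sum_io_{\gamma_i}$.

In case (a), $o_{\gamma_i}=\delta$. In case (b), $X_{i\delta}$ is uniform and independent of the increments of $X$. Each coordinate of an increment within a time block has standard deviation at most $\delta^H\le2h$. At any given time in the block, the path therefore lies in its initial cube with probability at least $c$. In both cases $E_L\alpha\ge c\sqrt\delta$.

By symmetry, $E_\xi\sin\Psi_\xi=0$. The prior means of $\theta$ in the two families are therefore $\pm\theta_*$, where

$$
\theta_*=\tfrac14\Bigl(\int gu\,ds\Bigr)E_L\alpha\ge c\sqrt\delta .
\tag{6.2}
$$

Flipping one sign changes $\theta$ by at most $\sqrt\delta\,h^d$, and there are $Nh^{-d}$ signs. By the Efron–Stein inequality,

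$$
\operatorname{Var}_\xi\theta\le h^d .
\tag{6.3}
$$

*Step 3. The data distributions are close.* We may give the statistician the whole untreated path $L$. Let $Q$ be the law under which $L$, a unit exponential $T_A$ and a symmetric $Y$ are independent. The density of one observation with respect to $Q$ is

$$
p_\xi^\pm=\lambda_\xi(T_A,L_{T_A})\exp\Bigl(-\int_0^{T_A}(\lambda_\xi(t,L_t)-1)\,dt\Bigr)\bigl(1+YZ^\pm_{T_A}\bigr).
$$

It is bounded above and below by positive absolute constants.

If $u(T_A)>0$, the first two factors multiply to $\exp(-\sum_\gamma\xi_\gamma o_\gamma/2)$. The choice of $\alpha$ therefore ensures that $\bar p=E_\xi p_\xi^\pm$ is the same for both families.

Fix either family, and put

$$
f_\xi=p_\xi^\pm/\bar p-1,\qquad \Gamma(\xi,\xi')=E_Q[\bar p\,f_\xi f_{\xi'}].
$$

The chi-square divergence of the mixture law of $n$ observations from $(\bar pQ)^{\otimes n}$ is

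$$
\chi^2=E_{\xi,\xi'}(1+\Gamma)^n-1,
$$

where $\xi'$ is an independent copy of $\xi$. The function $\Gamma$ has mean zero in each argument separately.

Flipping $\xi_\gamma$ changes $f_\xi$ by at most $Cv_\gamma$, where

$$
v_\gamma=\sqrt\delta\,I(\gamma\in\{\gamma_0,\dots,\gamma_{N-1}\})+o_\gamma+I\bigl((T_A,L_{T_A})\in\gamma\bigr).
\tag{6.4}
$$

The mixed difference of $\Gamma$ in $\xi_\gamma$ and $\xi'_{\gamma'}$ is thus bounded by $A_{\gamma\gamma'}=CE_Q[v_\gamma v_{\gamma'}]$.

Order the cells, and expand $\Gamma$ into martingale differences, first in $\xi$ and then in $\xi'$. The term indexed by $(\gamma,\gamma')$ is bounded by $A_{\gamma\gamma'}$. Two applications of (6.1) give $\|\Gamma\|_k\le k\|A\|$, where $\|A\|$ is the Frobenius norm. Since $E\Gamma=0$,

$$
\chi^2\le\sum_{k\ge2}\frac{n^k}{k!}k^k\|A\|^k\le\sum_{k\ge2}(en\|A\|)^k .
\tag{6.5}
$$

In the positive semidefinite order, $A$ is at most a constant times the sum of the second moment matrices of the three terms in (6.4). It therefore suffices to bound their Frobenius norms.

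For the last two terms, the entries are non-negative, are at most $\delta h^d$, and sum to at most one. Each squared norm is thus at most $\delta h^d$.

For the first term, the bound on a wrapped normal density gives, for $i\ne i'$,

$$
P(\gamma_i=\gamma,\ \gamma_{i'}=\gamma')\le Ch^{2d}(|i-i'|\delta)^{-\kappa}.
$$

For $i=i'$ the bound is $h^d$. For fixed $i$ and $i'$, these probabilities sum to one. Altogether,

$$
\|A\|^2\le C\delta h^d\Bigl(1+h^d\delta^{-\kappa}\sum_{i=1}^Ni^{-\kappa}\Bigr).
\tag{6.6}
$$

*Step 4. Choice of the scales.* Suppose that

$$
en\|A\|\le1/10\qquad\text{and}\qquad h^d\le\theta_*^2/40 .
\tag{6.7}
$$

Then $\chi^2\le1/90$ by (6.5), so the two mixtures are within $0.11$ in total variation. Under at least one of them, any given estimator fails to have the sign of the prior mean with probability at least $0.44$.

By (6.3) and Chebyshev's inequality, $\theta$ is within $\theta_*/2$ of its prior mean with probability at least $0.9$. The error is therefore at least $\theta_*/2$ with probability at least $0.34$. By (6.2), $\mathcal R(n,\tau)\ge c\sqrt\delta$.

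In case (a), condition (6.7) holds for every $n$ once $h$ is small enough. This gives the bound $c\sqrt\tau$.

In case (b), $h^d\le\delta^\kappa$ with $\kappa>1$, so (6.6) gives $\|A\|^2\le C\delta^{1+\kappa}$. Thus (6.7) holds for all $\delta\le\delta_*:=c_1n^{-2/(1+\kappa)}$, if $c_1$ is a small constant. If $\tau\le\delta_*$, choose an admissible $\delta\in[\delta_*/2,\delta_*]$ to obtain the bound $cn^{-1/(1+\kappa)}$. If $\tau>\delta_*$, this bound already follows from case (a). ∎

**Remark 1.** For continuously observed Brownian motion, the minimax rate is $n^{-1/2}$ when $d=1$ and $n^{-2/(d+2)+o(1)}$ when $d\ge2$. In general, the condition $Hd<1$ is also the classical condition for fractional Brownian motion to have local times [6].

**Remark 2.** For fixed $\tau>0$, the parameter is identified, since treatment depends only on the recorded value. Nevertheless, the minimax error stays of order $\sqrt\tau$ as $n\to\infty$, whatever $d$ and $H$ are. More frequent measurements reduce this limit, although they increase the number of confounders.

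## 7. Concluding remarks

Weighting is attractive because it avoids a model of the disease. The price has been a model of the treatment process. For a rough confounder, Theorem 1 reduces that price to knowing which current measurements drive the decision, given positivity and a bounded effect of delay. The way in which they drive it can be arbitrary. The assumption of no unmeasured confounders is still needed.

The estimator establishes what is possible, and it is not tuned for practice. Its weights can be negative, its constants are large, and it uses $H$, $\tau$ and the positivity bound as inputs. We have not proved a limit distribution or efficiency. We have also not decided whether $\varepsilon$ can be removed when $Hd\ge1$. Repeated switches of treatment, and drop-out with an unknown intensity, lie outside the model considered here.

## References

[1] Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

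[2] Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** 2323–2366.

[3] Davie, A.M. (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.* **2007**, rnm124.

[4] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[5] Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16** 343–360.

[6] Geman, D. and Horowitz, J. (1980). Occupation densities. *Ann. Probab.* **8** 1–67.

[7] Lê, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* **25**, no. 38.

[8] Lewis, P.A.W. and Shedler, G.S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26** 403–413.

[9] Lok, J.J. (2008). Statistical modeling of causal effects in continuous time. *Ann. Statist.* **36** 1464–1507.

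[10] Mandelbrot, B.B. and Van Ness, J.W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* **10** 422–437.

[11] Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

[12] Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[13] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

[14] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS.

[15] Robins, J.M., Hernán, M.A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* **11** 550–560.

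[16] Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

[17] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

[18] Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli* **17** 895–915.

[19] Ryalen, P.C., Stensrud, M.J. and Røysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. *Lifetime Data Anal.* **25** 611–638.

[20] Ryalen, P.C., Stensrud, M.J. and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

[21] Rytgaard, H.C., Gerds, T.A. and van der Laan, M.J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.* **50** 2469–2491.

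[22] Sun, J. and Crawford, F.W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.
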